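# The Price of Real-Time Inspection under Non-Identical Misclassification Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inspector may examine only $n$ transactions of a Poisson stream and must choose them on arrival. Hassanzadeh et al. score such an inspector by the expected fraction of the day's frauds that it catches. They find that thresholds come close to batch processing, and they leave non-identical costs for future work. We show that this closeness can fail for every real-time rule once frauds are weighted by cost, however large $n$ is. As $n\to\infty$, the worst-case shortfall of the best static rule is exactly $3-2\sqrt2\approx0.172$. The same constant is exact for arbitrary real-time rules if the mix of transactions may change during the day. With a fixed mix, their worst-case shortfall lies between $0.077$ and $0.104$. For bounded costs and a large expected daily loss we determine the leading term exactly, and find that adaptivity removes two thirds of the static shortfall.

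## 1 Introduction

Fraud alerts are reviewed by people, so only a limited number can be examined each day. Hassanzadeh, Dervovic, Assefa, Reddy and Veloso [1] model transactions as a non-homogeneous Poisson process. They compare static and dynamic thresholds with *batch processing*, which sees the whole day before choosing. On their data, static thresholds come within $0.05$ of the batch detection rate and dynamic thresholds within $0.01$. They propose extending the study to frauds with unequal costs.

Their detection rate is the expectation of a ratio: what was caught during a day, divided by what occurred that day. With equal costs, the random denominator has no effect on which of two transactions is the better one to inspect. With unequal costs it does. Small frauds make up all of a quiet day's loss and almost none of the loss on a day with a large fraud. A real-time inspector has to spend its budget before it knows which kind of day it is facing, and a larger budget does not average this uncertainty away.

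**Contributions.** We measure the shortfall from batch processing in the cost-weighted detection rate.

- The best static rule falls short by at most $3-2\sqrt2+6n^{-1/3}$, and the constant cannot be lowered (Theorem 1).
- No real-time rule improves this constant when the mix of transactions may vary in time. Under the fixed mix of [1], the optimal constant is between $0.077$ and $0.104$. In both settings a constant shortfall persists even if all past labels are revealed (Theorem 2).
- For a fixed mix, costs in $[1-\delta,1]$ and expected daily loss $m$, the worst-case shortfall of the optimal real-time rule is $\delta m^{-3/2}/(9\sqrt{6\pi})+O(m^{-2})$ as $n\to\infty$. For static rules the leading term is three times as large (Theorem 3).

## 2 Related Work

The dynamic thresholds of [1] are due to Albright [2]. Dervovic et al. [3] apply them to the product of score and amount, in order to maximize the expected sum recovered. Fraiman and Fraiman [4] study optimal classifiers under a population-level capacity constraint.

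For sums of independent rewards, the price of deciding online vanishes as the budget grows. A static threshold earns a fraction $1-O(\sqrt{\log n/n})$ of the offline value [5], and an adaptive rule earns $1-1/\sqrt{n+3}$ [6]. For i.i.d. rewards with finite support, the regret is bounded [7]. These results concern a ratio of expectations.

Ezra et al. [8] study prophet inequalities for an expected ratio, with values observed on arrival. In our problem, observing the values makes the shortfall vanish (Proposition 1). Single-choice problems with noisy observations, or with values that depend on later signals, appear in [9, 10].

In classification, the expectation of a ratio metric is called expected test utility. Under standard conditions it is asymptotically equivalent to its population counterpart [11, 12]. The closest online result is by Kotłowski, Wydmuch and Dembczyński [13]. For linear-fractional metrics whose denominator is bounded below, and without a hard budget, they obtain regret $O(N^{-1/2})$ against the batch optimum on $N$ examples. They note that their lower bound does not apply to this regret. We impose a hard budget and no lower bound on the denominator, and obtain sharp lower bounds that do not vanish. We know of no earlier bounds of this kind.

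Several of our tools are standard: the Mecke equation [14], normal approximation of Poisson integrals [15], exponential clocks, and relaxing a budget to hold in expectation before scaling it down [5, 6].

## 3 Problem Formulation

A transaction has a *type* $x=(p,w)\in[0,1]\times(0,\infty)$. Here $w$ is the cost of missing it if it is fraudulent, and $p$ is its fraud probability given what the inspector sees. The times and types $(t_i,x_i)$ form a Poisson process on the day $[0,1]$, with finite intensity $\nu_t(dx)\,dt$. We call this intensity the *instance* and write $\nu=\int_0^1\nu_t\,dt$. Given the process, the labels $Y_i\sim\mathrm{Bernoulli}(p_i)$ are independent.

An instance has a *fixed mix* if $\nu_t=\nu$ for all $t$. This is the model of [1] with costs added, because rescaling time by the cumulative arrival rate makes the arrivals homogeneous.

### 3.1 Objective

Let $W=\sum_iw_iY_i$ be the day's fraud loss. A rule inspects a set $I$ with $|I|\le n$. Its *detection rate* is

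$$\Psi=\mathbb E\Big[\frac{\sum_{i\in I}w_iY_i}{W}\Big],\qquad 0/0:=0.$$

With equal costs, this is the objective in Eq. (1) of [1].

### 3.2 Inspection Methods

All rules know the instance and may randomize. Like the methods of [1], they do not use the current day's labels unless we say otherwise.

**Static rules (ST).** Each arrival is flagged independently, with a probability that depends on its type. The first $n$ flagged arrivals are inspected. This class contains a static threshold on any function of score and cost.

**Real-time rules (RT).** Each decision is made on arrival and may depend on all times and types seen so far. This class contains all dynamic thresholds. A rule *with feedback* also sees the labels of all earlier transactions.

**Batch processing (BP).** The set $I$ may depend on all of the day's times and types.

Let $\Psi_{ST}\le\Psi_{RT}\le\Psi_{BP}$ be the optimal rates. For $P\in\{ST,RT\}$ and a class of instances, define the worst-case shortfall

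$$\Gamma_P=\limsup_{n\to\infty}\ \sup_{\text{instances}}\ (\Psi_{BP}-\Psi_P).$$

Each lower bound below is witnessed by one instance for every large $n$.

## 4 The Shortfall from Batch Processing

We begin with two simple observations, both proved in Appendix F. The first is that a lasting shortfall requires both unequal costs and uncertain labels.

**Proposition 1.** *If all costs are equal, or if every type has $p\in\{0,1\}$, then $\Psi_{BP}-\Psi_{ST}\le6n^{-1/3}$.*

The second is that the natural extension of dynamic thresholds, although optimal for the expected sum recovered, has no guarantee for the detection rate.

**Proposition 2.** *There are fixed-mix instances on which Albright's thresholds with job value $pw$ have detection rate tending to $0$, while $\Psi_{ST}\to1$.*

### 4.1 Static Rules

We replace $pw$ by the share of the day's loss that an additional transaction would contribute:

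$$\xi_x=\frac{pw}{w+W},\qquad g(x)=\mathbb E\,\xi_x .$$

Throughout, $\gamma=3-2\sqrt2$.

**Theorem 1.** *For every instance and every $n$,*

$$\Psi_{BP}-\Psi_{ST}\le\gamma+6n^{-1/3}.$$

*A static rule that depends on the type only through $g$ meets this bound. There are fixed-mix instances with $\Psi_{ST}\to1/\sqrt2$ and $\Psi_{BP}\to1/\sqrt2+\gamma$. Hence $\Gamma_{ST}=3-2\sqrt2$, whether or not the mix is fixed.*

*Proof.* See Appendices C and D. ∎

### 4.2 Real-Time Rules

**Theorem 2.**

*(a) Over all instances, $\Gamma_{RT}=3-2\sqrt2$, with or without feedback.*

*(b) Every fixed-mix instance satisfies $\Psi_{BP}-\Psi_{RT}\le0.104+6n^{-1/3}$. Over fixed-mix instances,*

$$\Gamma_{RT}\ \ge\ \frac17\Big(1-\frac{2\ln2-1}{\ln(7/3)}\Big)>0.077 .$$

*With feedback, the worst-case shortfall over fixed-mix instances still exceeds $0.044$.*

*Proof.* See Appendices C and D. ∎

The rule behind the upper bound in (b) re-ranks the types during the day, as its forecast of $W$ changes.

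### 4.3 Bounded Costs

The extremal instances above use widely separated costs. The next theorem shows that any spread of costs permits a positive shortfall. It also shows that the shortfall is small when the daily loss is many times the largest cost.

**Theorem 3.** *Fix $\delta\in(0,1)$. Over fixed-mix instances with costs in $[1-\delta,1]$ and $\mathbb EW=m$, as $m\to\infty$,*

$$\Gamma_{ST}=\frac{\delta}{3\sqrt{6\pi}}\,m^{-3/2}+O(m^{-2}),\qquad \Gamma_{RT}=\frac{\delta}{9\sqrt{6\pi}}\,m^{-3/2}+O(m^{-2}).$$

*Proof.* See Appendix E. ∎

## 5 Hard Instances

The lower bounds in all three theorems use the following family.

| Type | Expected arrivals | Fraud probability | Cost |
|---|---|---|---|
| $x_0$ | $\mu_0$ | $1$ | $w_0$ |
| $x_1$ | $n$ | $\mu_1/n$ | $w_1$ |
| $x_2$ | $n$ | $\mu_2/n$ | $w_2$ |

Type $x_0$ uses a negligible part of the budget. The rest can cover $x_1$ or $x_2$, but not both.

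For Theorems 1 and 2, keep $\mu_0$ and $\mu_1$ constant, let $M\to\infty$ with $M\le n$, and set

$$\mu_2=M,\qquad w_2=1,\qquad w_0=M^2,\qquad w_1=M^3. \tag{1}$$

Thus $x_1$ is large and rarely fraudulent, $x_0$ is a certain fraud of medium size, and $x_2$ is small. Put $d=1-e^{-\mu_1}$, the probability that a large fraud occurs. In the limit, covering $x_1$ earns $d$. Covering $x_2$ earns $1-d$ if no $x_0$ arrives during the day, and nothing otherwise.

Now take $e^{-\mu_0}=\sqrt2-1$ and $1-d=1/\sqrt2$. The two options are then equally good in advance. Batch processing covers $x_2$ exactly on the days without an $x_0$, and so gains $e^{-\mu_0}(1-2d)=(\sqrt2-1)^2=\gamma$. Its detection rate is about $0.879$, against $0.707$ for the best static rule.

These instances fit the parametrization of [1] by a capacity fraction $k$ and a fraud rate $\beta$. For any $0<\beta\le k<1/2$, take $M=\beta n/k$ and add transactions with $p=0$ until the expected volume is $n/k$. The additions change no optimal rate, and the fraud rate tends to $\beta$.

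## 6 Conclusions

With unequal costs, the per-day detection rate of [1] separates real-time inspection from batch processing at arbitrarily large budgets. We found the exact worst-case separation for static rules and for real-time rules under a varying mix. We also found its leading term for both classes under bounded costs. For a fixed mix with unrestricted costs, we have only placed the real-time constant in $[0.077,0.104]$, and its exact value remains open. We do not claim that the error term $n^{-1/3}$ is optimal.

## References

[1] P. Hassanzadeh, D. Dervovic, S. Assefa, P. Reddy, M. Veloso. Tradeoffs in streaming binary classification under limited inspection resources. arXiv:2110.02403, 2021.

[2] S. C. Albright. Optimal sequential assignments with random arrival times. *Management Science* 21, 1974.

[3] D. Dervovic, P. Hassanzadeh, S. Assefa, P. Reddy. Non-parametric stochastic sequential assignment with random arrival times. arXiv:2106.04944, 2021.

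[4] D. Fraiman, R. Fraiman. Imbalanced classification under capacity constraints. arXiv:2605.03289, 2026.

[5] M. Hajiaghayi, R. Kleinberg, T. Sandholm. Automated online mechanism design and prophet inequalities. AAAI, 2007.

[6] S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43, 2014.

[7] A. Arlotto, I. Gurvich. Uniformly bounded regret in the multi-secretary problem. arXiv:1710.07719, 2017.

[8] T. Ezra, S. Leonardi, R. Reiffenhäuser, M. Russo, A. Tsigonias-Dimitriadis. Prophet inequalities via the expected competitive ratio. arXiv:2207.03361, 2022.

[9] A. M. Krieger, E. Samuel-Cahn. The noisy secretary problem and some results on extreme concomitant variables. *J. Appl. Probab.* 49, 2012.

[10] S. Mauras, D. Mohan, R. Reiffenhäuser. Optimal stopping with interdependent values. arXiv:2404.06293, 2024.

[11] N. Ye, K. M. A. Chai, W. S. Lee, H. L. Chieu. Optimizing F-measures: a tale of two approaches. ICML, 2012.

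[12] K. Dembczyński, W. Kotłowski, O. Koyejo, N. Natarajan. Consistency analysis for binary classification revisited. ICML, 2017.

[13] W. Kotłowski, M. Wydmuch, K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.

[14] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] G. Peccati, J. L. Solé, M. S. Taqqu, F. Utzet. Stein's method and normal approximation of Poisson functionals. *Ann. Probab.* 38, 2010.

## Appendix A. Poisson Process Facts

Let $\Pi$ be a Poisson process with finite intensity $\mu$.

**Fact 1** (Mecke equation and generating functional [14]). For $f\ge0$,

$$\mathbb E\sum_{y\in\Pi}f(y,\Pi)=\int\mathbb Ef(y,\Pi+\delta_y)\,\mu(dy).$$

For $0\le f\le1$, we have $\mathbb E\prod_{y\in\Pi}(1-f(y))=\exp(-\int f\,d\mu)$.

**Fact 2** ([15]). The Wasserstein-1 distance between $\sum_{y\in\Pi}f(y)-\int f\,d\mu$ and the centered normal law of variance $\int f^2d\mu$ is at most $\int|f|^3d\mu\big/\int f^2d\mu$. In particular, it is at most $1$ when $|f|\le1$.

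Fix a rule and a realized day. Let $\sigma(t,x)$ be the probability, over the rule's own randomness, that it would inspect a transaction $(t,x)$ added to that day. This does not depend on the added transaction's label. Applying Fact 1 to the labelled process gives

$$\Psi=\mathbb E\iint\sigma(t,x)\,\xi_x\,\nu_t(dx)\,dt,\qquad \int g\,d\nu=\mathbb P(W>0)\le1. \tag{2}$$

Put $F_x(u)=p(1-e^{-uw})$ and $K(u)=\int F_x(u)\,\nu(dx)$. Then

$$\xi_x=\int_0^\infty e^{-uW}\,dF_x(u),\qquad \mathbb Ee^{-uW}=e^{-K(u)}. \tag{3}$$

## Appendix B. Reduction to a Relaxed Budget

A *split* is a partition of the types into *heavy* types $\mathcal H$ and *light* types $\mathcal L$ such that $\nu(\mathcal H)\le n^{2/3}$ and $g\le n^{-2/3}$ on $\mathcal L$. By (2), the choice $\mathcal H=\{g>n^{-2/3}\}$ always gives a split. We use it for all upper bounds on the shortfall.

Write $K=H+D$ for the contributions of heavy and light types to $K$. Let $\mathcal A_t$ be generated by the times and types of heavy arrivals before $t$. Let $\mathcal G$ be generated by the times and types of all light arrivals. Define

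$$h=\int_{\mathcal H}g\,d\nu,\qquad r_t(x)=\mathbb E[\xi_x\mid\mathcal A_t],\qquad v(t)=\mathbb EV(r_t),$$

where

$$V(r)=\max\Big\{\int_{\mathcal L}s\,r\,d\nu:\ 0\le s\le1,\ \int_{\mathcal L}s\,d\nu\le n\Big\}.$$

A threshold on $r$, with uniform randomization at ties, attains the maximum. Note that $r_0=g$ and $h+v(t)\le1$.

The first lemma says that observing the light arrivals reveals little about the shares.

**Lemma 1.** *For every $t$,*

$$\mathbb E\int_{\mathcal L}\big|\mathbb E[\xi_x\mid\mathcal A_t\vee\mathcal G]-r_t(x)\big|\,\nu(dx)\le6n^{-1/3}.$$

*Proof.* Let $W_{\mathcal H}$ be the loss from heavy arrivals, and put $P_u=e^{D(u)}\prod_{i\text{ light}}(1-F_{x_i}(u))$. Heavy and light arrivals are independent. By (3), the difference inside the absolute value therefore equals

$$\int_0^\infty\mathbb E[e^{-uW_{\mathcal H}}\mid\mathcal A_t]\,e^{-D(u)}(P_u-1)\,dF_x(u).$$

So the left side is at most $\int e^{-K}\,\mathbb E|P_u-1|\,dD$.

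Fact 1 gives $\mathbb EP_u=1$ and $\mathbb EP_u^2=\exp\int_{\mathcal L}F_x(u)^2\,d\nu$. For light $x$,

$$F_x(u)e^{-K(u)}\le\int_0^ue^{-K}dF_x\le g(x)\le n^{-2/3}.$$

Hence $\mathbb EP_u^2\le e^y$ with $y=n^{-2/3}K(u)e^{K(u)}$, and

$$\mathbb E|P_u-1|\le\min\{2,\sqrt{e^y-1}\}\le2\sqrt y.$$

Since $dD\le dK$, the left side is at most

$$2n^{-1/3}\int_0^\infty\sqrt K\,e^{-K/2}\,dK=2\sqrt{2\pi}\,n^{-1/3}.\qquad∎$$

**Lemma 2.** *For every split,*

$$|\Psi_{ST}-h-v(0)|\le3n^{-1/3},\qquad|\Psi_{BP}-h-v(1)|\le3n^{-1/3}.$$

*If the mix is fixed, then also $\Psi_{RT}\ge h+\int_0^1v(t)\,dt-3n^{-1/3}$.*

*Proof. Upper bounds.* Heavy arrivals contribute at most $h$ to (2). Let $j\in\{0,1\}$, and suppose that $\sigma(t,x)$ is $\mathcal A_j\vee\mathcal G$-measurable for light $x$. The difference in Lemma 1 has mean zero, so its positive part accounts for half of its expected absolute value. Light arrivals therefore contribute at most

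$$\mathbb E\iint_{\mathcal L}\mathbb E[\sigma(t,x)\mid\mathcal A_j]\,r_j(x)\,\nu_t(dx)\,dt+3n^{-1/3}.$$

By Fact 1 for the light process, $\iint_{\mathcal L}\mathbb E[\sigma\mid\mathcal A_j]\,\nu_t(dx)\,dt$ is the conditional expected number of light inspections. It is at most $n$, so the first term is at most $v(j)$.

The case $j=1$ covers batch processing. A static rule inspects a light arrival only if it is among the first $n$ flagged light arrivals. Inspecting exactly those arrivals is a rule with $\mathcal G$-measurable $\sigma$, so the case $j=0$ bounds the light contribution of static rules.

*Lower bounds.* These are trivial for $n\le27$. Otherwise, flag every heavy arrival, and flag a light arrival $(t,x)$ with probability $(1-2n^{-1/3})s(x)$. Here $s$ is the maximizer for $r_0$, $r_1$ or $r_t$ in the static, batch or real-time case, respectively. By (2), the expected share of all flagged arrivals is within $2n^{-1/3}$ of $h+v(0)$, $h+v(1)$ or $h+\int v$, respectively.

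Given the heavy arrivals, the number of light flags is Poisson with mean at most $n-2n^{2/3}$. In the real-time case this uses the fixed mix. The total number of flags is thus stochastically dominated by a Poisson variable of mean $n-n^{2/3}$. By Chebyshev's inequality, it exceeds $n$ with probability at most $n^{-1/3}$. Shares lie in $[0,1]$, so keeping only the first $n$ flags costs at most $n^{-1/3}$. ∎

## Appendix C. Proof of the Upper Bounds in Theorems 1 and 2

**Lemma 3.** *Let $1\le b_1\le\dots\le b_J$ and $\eta\in[0,1]$. Then*

$$\sum_{j<J}\Big(1-\Big(\frac{b_j}{b_{j+1}}\Big)^{\eta}\Big)\le c(\eta)\sum_{j\le J}b_j,\qquad\text{where } c(\eta)=\gamma\eta^2+0.28\,\eta(1-\eta).$$

*Proof.* First let $\eta=1$. Put $y_j=\sqrt{\gamma b_j}$, so that $y_j\ge\sqrt2-1$. We show by induction on $J$ that

$$S:=\sum_{j<J}\Big(1-\frac{y_j^2}{y_{j+1}^2}-y_{j+1}^2\Big)\le(1-2y_1)^+.$$

The case $J=1$ is trivial. For $J\ge2$, the induction hypothesis gives

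$$S\le1-y_1^2/y_2^2-y_2^2+(1-2y_2)^+.$$

If $y_2\ge1/2$, this is at most $1-2y_1$ by the AM–GM inequality. If $y_2<1/2$, use

$$1-y_1^2/y_2^2\le2(y_2-y_1)/y_2\le2(\sqrt2+1)(y_2-y_1)$$

to obtain

$$S-(1-2y_1)\le(2\sqrt2\,y_2-y_2^2)-2\sqrt2\,y_1\le\big(\sqrt2-\tfrac14\big)-\big(4-2\sqrt2\big)<0.$$

This completes the induction. Since $(1+y_1)^2\ge2$, we have $(1-2y_1)^+\le y_1^2$. Thus $S\le y_1^2$, which is the claim for $\eta=1$.

For general $\eta$ and $\rho\in(0,1]$, the function $(1-\rho^\eta)/\eta=\int_0^{\ln(1/\rho)}e^{-\eta z}dz$ is convex in $\eta$. Hence

$$1-\rho^\eta\le\eta^2(1-\rho)+\eta(1-\eta)\ln(1/\rho).$$

Sum this over $\rho=b_j/b_{j+1}$. For $J\ge2$, the logarithms add up to at most

$$\ln b_J\le0.28\,b_J+\ln(1/0.28)-1\le0.28\,(b_J+b_1).\qquad∎$$

**Lemma 4.** *For every instance, $v(1)-v(0)\le\gamma$. If the mix is fixed, then $v(1)-v(t)\le c(1-t)$ for all $t$.*

*Proof.* Put $\eta=1-t$, taking $t=0$ if the mix is not fixed. We may assume $D\not\equiv0$, since otherwise $v\equiv0$.

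*Step 1: represent the future by one clock.* Let $W'$ be the loss from heavy arrivals after $t$. Let $U=E/W'\in(0,\infty]$, where $E$ is an independent standard exponential variable. Then $U$ is independent of $\mathcal A_t$, and $\mathbb P(U>u)=e^{-\eta H(u)}$.

Put $Q(u)=\mathbb E[e^{-u(W-W')}\mid\mathcal A_t]$, so that $\mathbb EQ=e^{-(1-\eta)H-D}$. By (3),

$$r_1(x)=\mathbb E\Big[\int_0^UQ\,dF_x\ \Big|\ \mathcal A_1\Big],\qquad r_t(x)=\int_0^\infty Qe^{-\eta H}dF_x .$$

Let $s$ be the maximizer for $r_1$. The measure $\int_{\mathcal L}s(x)\,dF_x(u)\,\nu(dx)$ has an $\mathcal A_1$-measurable density $\varphi(u)\in[0,1]$ with respect to $dD(u)$. Since $s$ is also feasible in the definition of $V(r_t)$,

$$v(1)=\mathbb E\int_0^U\varphi\,Q\,dD,\qquad\int_0^\infty\varphi\,Qe^{-\eta H}dD\le\kappa:=V(r_t). \tag{4}$$

*Step 2: the best $\varphi$ is a window ending at the clock.* Condition on $\mathcal A_t$ and change variables to $z=\int_0^uQe^{-\eta H}dD$. This is a continuous increasing bijection from $[0,\infty]$ onto a bounded interval $[0,z_\infty]$, and $0<\kappa\le z_\infty$.

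Put $b(z)=e^{H(u)}$, and let $\zeta$ be the image of $U$. The function $b$ is nondecreasing and at least $1$. Also $\mathbb P(\zeta>z)=b(z)^{-\eta}$ for $z<z_\infty$. The constraint in (4) becomes $\int\varphi\,dz\le\kappa$, so

$$\int_0^U\varphi\,Q\,dD=\int_0^\zeta\varphi\,b^\eta\,dz\le\int_{(\zeta-\kappa)^+}^{\zeta}b^\eta\,dz .$$

The conditional expectation of the right side is

$$\int_0^{z_\infty}b(z)^\eta\,\mathbb P(z<\zeta\le z+\kappa)\,dz=\kappa+\int_0^{z_\infty-\kappa}\Big(1-\Big(\frac{b(z)}{b(z+\kappa)}\Big)^{\eta}\Big)dz.$$

*Step 3: sum along arithmetic progressions.* For each $z_0\in[0,\kappa)$, apply Lemma 3 to the values of $b$ at those points $z_0,z_0+\kappa,\dots$ that lie below $z_\infty$. Integrating over $z_0$ bounds the last integral by $c(\eta)\int_0^{z_\infty}b\,dz$.

Finally, $\mathbb E\kappa=v(t)$, and

$$\mathbb E\int_0^{z_\infty}b\,dz=\int_0^\infty e^{(1-\eta)H}\,\mathbb EQ\,dD=\int_0^\infty e^{-D}dD\le1.\qquad∎$$

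Lemmas 2 and 4 give $\Psi_{BP}-\Psi_{ST}\le\gamma+6n^{-1/3}$, and the static rule of Lemma 2 depends on the type only through $g$. Static rules are real-time rules, so this also gives the upper bound in Theorem 2(a).

For a fixed mix, the same lemmas give $\Psi_{BP}-\Psi_{RT}\le\int_0^1c(\eta)\,d\eta+6n^{-1/3}$. The integral equals $\gamma/3+0.28/6<0.104$. ∎

## Appendix D. Proof of the Lower Bounds in Theorems 1 and 2

Consider the three-type family of Section 5. By (2), $g(x_1)$ and $g(x_2)$ are at most $1/n$. Thus $\mathcal H=\{x_0\}$ gives a split for large $n$. Define

$$A=n\xi_{x_1}=\frac{\mu_1w_1}{w_1+W},\qquad B=n\xi_{x_2}=\frac{\mu_2w_2}{w_2+W}.$$

Each of $x_1$ and $x_2$ has mass $n$, so $V(r_t)$ is the larger of $\mathbb E[A\mid\mathcal A_t]$ and $\mathbb E[B\mid\mathcal A_t]$. Therefore

$$v(t)=\mathbb EA+\mathbb E\big(\mathbb E[B-A\mid\mathcal A_t]\big)^+. \tag{5}$$

**Lemma 5.** *Let $q(t)=\nu_t(\{x_2\})/n$. If a rule's $\sigma(t,x_2)$ is measurable with respect to a σ-field $\mathcal F_t$ for each $t$, then*

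$$\Psi\le h+\mathbb EA+\int_0^1q(t)\,\mathbb E\big(\mathbb E[B-A\mid\mathcal F_t]\big)^+dt+\frac{\mu_1}n .$$

*Proof.* We charge each light inspection the random price $A/n$. Adding a fraud of cost $w$ lowers $A$ by $Aw/(w_1+W+w)$, and $A\le\mu_1$. Averaged over its label, an added transaction of type $x$ therefore lowers $A$ by at most $\mu_1\xi_x$. Using $|I|\le n$, Fact 1 and (2),

$$\mathbb EA\ge\frac1n\,\mathbb E\sum_{i\in I,\ i\text{ light}}A\ \ge\ \mathbb E\iint_{\mathcal L}\sigma\,\frac An\,\nu_t(dx)\,dt-\frac{\mu_1}n.$$

Combining this with (2) gives

$$\Psi\le h+\mathbb EA+\frac{\mu_1}n+\mathbb E\iint_{\mathcal L}\sigma\,\Big(\xi_x-\frac An\Big)\nu_t(dx)\,dt .$$

The bracket is $0$ at $x_1$, equals $(B-A)/n$ at $x_2$, and is negative on any padding with $p=0$. Now condition on $\mathcal F_t$ and use $0\le\sigma\le1$. ∎

For a fixed mix without feedback, take $\mathcal F_t=\mathcal A_t\vee\mathcal G$. Lemmas 1 and 5, together with (5), give $\Psi_{RT}\le h+\int v+o(1)$. By Lemma 2,

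$$\Psi_{BP}-\Psi_{RT}=v(1)-\int_0^1v(t)\,dt+o(1). \tag{6}$$

**The limiting instance.** Use the parameters (1). The fraud counts $N_j$ of the three types are independent $\mathrm{Poisson}(\mu_j)$ variables, and $W=M^3N_1+M^2N_0+N_2$. Put

$$A^*=\frac{\mu_1}{1+N_1},\qquad B^*=\mathbf 1\{N_0=N_1=0\}.$$

Then $|A-A^*|\le\mu_1(N_0/M+N_2/M^3)$, which tends to $0$ in $L^1$.

If $N_0+N_1\ge1$, then $B\le1/M$. Otherwise $B=M/(1+N_2)$. The latter variable tends to $1$ in probability and has mean $1-e^{-M}$, so it tends to $1$ in $L^1$. Hence $\mathbb E|B-B^*|\to0$.

We may therefore replace $(A,B)$ by $(A^*,B^*)$ in (5) and in Lemma 5, with an error $o(1)$ that is uniform in $t$. Since $\mathbb EA^*=d=1-e^{-\mu_1}$, a fixed mix gives

$$v(t)\to d+\big((1-d)e^{-\mu_0}-d\,e^{-\mu_0t}\big)^+. \tag{7}$$

Bounded convergence also gives

$$h\to\mu_0\,\mathbb E\Big[\frac{\mathbf 1\{N_1=0\}}{1+N_0}\Big]=(1-d)(1-e^{-\mu_0}).$$

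**Theorem 1.** Take $e^{-\mu_0}=\sqrt2-1$ and $1-d=1/\sqrt2$. Then $v(0)\to d$, $v(1)\to d+\gamma$ and $h+d\to1/\sqrt2$. Lemma 2 gives the stated limits.

**Theorem 2(a).** Keep these parameters. Let $x_2$ arrive only in $[0,1/2]$, and let $x_0$ and $x_1$ arrive only in $(1/2,1]$. This leaves $h$ and $v(1)$ unchanged.

Let $\mathcal F_t$ be the entire history before $t$, including labels. For $t\le1/2$,

$$\mathbb E[B^*-A^*\mid\mathcal F_t]=(1-d)e^{-\mu_0}-d=0.$$

By Lemma 5, every real-time rule with feedback has $\Psi\le h+d+o(1)$. Batch processing attains $h+d+\gamma-o(1)$.

**Theorem 2(b).** Take a fixed mix with $d=1/3$ and $e^{-\mu_0}=3/7$. The limit in (7) is $\frac13+\frac17\big(2-(7/3)^{1-t}\big)^+$. By (6), the shortfall tends to

$$\frac17-\frac17\int_0^1\big(2-(7/3)^{\eta}\big)^+d\eta=\frac17\Big(1-\frac{2\ln2-1}{\ln(7/3)}\Big)=0.0777\ldots$$

With feedback, again let $\mathcal F_t$ be the entire history. Then $\mathbb E[B^*-A^*\mid\mathcal F_t]$ can be positive only if no fraud of type $x_0$ or $x_1$ has occurred before $t$. This event has probability $(2/7)^t$. On it, $\mathbb E[B^*\mid\mathcal F_t]=(2/7)^{1-t}$ and $\mathbb E[A^*\mid\mathcal F_t]\ge\mathbb EA^*=1/3$. By Lemmas 2 and 5, the limiting shortfall is at least

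$$\frac17-\frac27\int_0^1\Big(1-\tfrac13(7/2)^{\eta}\Big)^+d\eta=\frac17-\frac27\cdot\frac{\ln3-2/3}{\ln(7/2)}=0.0443\ldots\qquad∎$$

## Appendix E. Proof of Theorem 3

All implied constants depend only on $\delta$.

**Linearization.** Define

$$a(x)=\frac{pw}{w+m},\qquad C=\frac{1+m}{1+W},\qquad R_w=\frac{m-W}{(w+W)(1+W)},\qquad Z=\frac{m-W}{m^2}.$$

Then $\int a\,d\nu\le1$, and direct calculation gives $\xi_x=a(x)\,[C+(1-w)R_w]$.

Since costs are at most $1$, we have $\operatorname{Var}W\le m$ and $\mathbb Ee^{-W/2}\le e^{-3m/8}$. Hence $\mathbb P(W<m/2)\le e^{-m/8}$. On that event, $C$, $R_w$ and $Z$ are $O(m)$. Off it,

$$|C-1|\le\frac{2|W-m|}{m},\qquad|R_w-Z|=O\Big(\frac{|W-m|\,(1+|W-m|)}{m^3}\Big).$$

Therefore, uniformly in $w\in[1-\delta,1]$,

$$\mathbb E(C-1)^2=O(m^{-1}),\qquad\mathbb EZ^2\le m^{-3},\qquad\mathbb E|R_w-Z|=O(m^{-2}). \tag{8}$$

Fix a split, and let $C_t$ and $Z_t$ be the conditional expectations of $C$ and $Z$ given $\mathcal A_t$. By Cauchy–Schwarz, $\mathbb E|(C_t-1)Z_t|=O(m^{-2})$. Thus $r_t$ differs from $C_t\,a\,[1+(1-w)Z_t]$ by $O(m^{-2})$ in $L^1(\mathbb P\otimes\nu)$.

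Put $f(z)=V\big(a\,[1+(1-w)z]\big)$. This is a maximum of affine functions with slopes in $[0,1]$. The functional $V$ is positively homogeneous and 1-Lipschitz on $L^1(\nu)$, so

$$v(t)=\mathbb E[C_tf(Z_t)]+O(m^{-2})=f(0)\,\mathbb E(C-1)+\mathbb Ef(Z_t)+O(m^{-2}). \tag{9}$$

The variable $-m^2Z_t$ is the centered sum of $p_iw_i$ over heavy arrivals before $t$. Its variance is $t\theta m$, where $\theta=m^{-1}\int_{\mathcal H}(pw)^2d\nu$. Let $X$ be standard normal. By Fact 2, replacing $Z_t$ by $\sqrt{t\theta}\,m^{-3/2}X$ changes the expectation of any 1-Lipschitz function by at most $m^{-2}$.

**Upper bound.** Since $(pw)^2\le pw$,

$$\int_{\mathcal L}a\,d\nu\le\frac1m\int_{\mathcal L}pw\,d\nu\le1-\theta.$$

Let $s_\pm$ attain $f(\pm1/m)$. Then $\ell_\pm=\int_{\mathcal L}s_\pm a\,(1-w)\,d\nu$ are subgradients of $f$ at $\pm1/m$. The corresponding supporting lines take the values $\int_{\mathcal L}s_\pm a\,d\nu$ at $z=0$, and both values lie in $[f(0)-1/m,\,f(0)]$. Using $y^+=(|y|+y)/2$, we obtain

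$$\ell_+-\ell_-\le\delta\int_{\mathcal L}(s_+-s_-)^+a\,d\nu\le\frac\delta2\Big(1-\theta+\frac1m\Big).$$

Let $\tilde f$ equal $f$ on $[-1/m,1/m]$ and follow the two supporting lines outside this interval. Then $|f(z)-\tilde f(z)|\le(|z|-1/m)^+\le mz^2$. Replacing $f$ by $\tilde f$ therefore costs $O(m^{-2})$ in expectation.

After subtraction of a linear function, $\tilde f$ has Lipschitz constant $(\ell_+-\ell_-)/2$. Since $\mathbb EX=0$ and $\mathbb E|X|=\sqrt{2/\pi}$, equation (9) yields

$$v(1)-v(t)\le\frac{\delta(1-\theta)\sqrt\theta}{2\sqrt{2\pi}}\cdot\frac{1-\sqrt t}{m^{3/2}}+O(m^{-2})\le\frac{\delta}{3\sqrt{6\pi}}\cdot\frac{1-\sqrt t}{m^{3/2}}+O(m^{-2}).$$

The last step maximizes over $\theta$, at $\theta=1/3$. Lemma 2 now gives both upper bounds: take $t=0$ for static rules, and use $\int_0^1(1-\sqrt t)\,dt=1/3$ for real-time rules.

**Lower bound.** For $m\ge2$, use the three-type family with a fixed mix and

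$$w_0=w_1=1,\quad w_2=1-\delta,\qquad\mu_0=\frac{m-1-w_2}3,\quad\mu_1=\frac{1+m}3,\quad\mu_2=\frac{w_2+m}{3w_2}.$$

Then $\mathbb EW=m$ and $B-A=\frac\delta3R_{w_2}$. Here $m^2Z_t$ has variance $t\mu_0$. By (5), (8) and Fact 2,

$$v(t)=\mathbb EA+\frac\delta3\,\mathbb EZ_t^++O(m^{-2})=\mathbb EA+\frac{\delta\sqrt t}{3\sqrt{6\pi}}\,m^{-3/2}+O(m^{-2}).$$

Let $n\to\infty$ with $m$ fixed. Lemma 2 gives the matching bound for static rules, and (6) gives it for real-time rules. ∎

## Appendix F. Proofs of Propositions 1 and 2

**Proposition 1.** In either case, $\xi_x$ is a nondecreasing function of $pw$ for every value of $W$. A single deterministic threshold $s$ on $pw$ therefore attains $V(r_t)$ for all $t$ and all outcomes. Hence $v(1)=\int_{\mathcal L}s\,g\,d\nu=v(0)$, and Lemma 2 applies. ∎

**Proposition 2.** Use a type $x'=(n^{-2},2n^2)$ of mass $2n$ and a type $x''=(1,1)$ of mass $n/2$. Their job values are $2$ and $1$. Let $N'$ be the number of arrivals of $x'$. Let $J'$ and $J''$ be the numbers of each type that Albright's rule inspects.

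That rule maximizes the expected sum of job values among real-time rules [2]. Comparing it with the rule that inspects only $x'$ gives

$$2\,\mathbb EJ'+\mathbb EJ''\ge2\,\mathbb E\min\{n,N'\}.$$

Since $J'+J''\le n$, it follows that $\mathbb EJ''\le2\,\mathbb E(n-N')^+\le2ne^{-n/4}$. A fraud of type $x'$ occurs with probability at most $2/n$. The rule's detection rate is therefore at most $2ne^{-n/4}+2/n\to0$.

The static rule that flags only $x''$ captures the whole loss whenever $x'$ produces no fraud and $x''$ arrives between $1$ and $n$ times. The probability of this event tends to $1$. ∎
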